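# Who Are the Nearest Neighbors? Exact Risk and Freezing in Blind Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative filtering chooses the neighbors of a user by a sample variance computed from noisy ratings. We ask where the latent features of the chosen users lie. Consider an $m\times n$ latent variable matrix with i.i.d. bounded noise, whose rows have local dimension $d$ and whose entries are revealed with probability $p$. Suppose that $1/p$, the overlap $k=np^2$, and $mp/k^{d/4}$ all grow polynomially in $n$. For $K$ polynomially smaller than $mp/k^{d/4}$, we show that a random one of the $K$ nearest neighbors follows a Gaussian kernel law, with an explicit bandwidth set by the noise.

Under a local bias expansion, and with sufficiently many rows, we obtain the optimal mean squared error of local monotone user-user weights, including its constant. At smooth points it has order $1/(k\log n)$, whereas earlier guarantees for these estimators contain a term of order $k^{-1/2}$. Uniform weights attain the optimum, and Gaussian weights lose an explicit constant factor.

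Gaussian weights $e^{-\lambda s^2}$ also freeze at a sharp value $\lambda_c\asymp p\sqrt{n\log n}$. For $\lambda\to\infty$ their risk is $\gamma^2(1-\lambda_c/\lambda)_++o(1)$, where $\gamma^2$ is the noise variance. When the assumptions hold for both rows and columns, we prove that the user-item kernel algorithm of blind regression is consistent for suitable $\lambda$, and we show that its transition can be discontinuous.

# Chapter 1. Introduction

## 1.1 Background

In blind regression [9, 15], a rating is a noisy value of an unknown function of unobserved user and item features. The squared distance between users $u$ and $v$ is estimated, up to a shift, by the sample variance $s_{uv}^2$ of their rating differences. The ratings of users with small $s_{uv}^2$ are then averaged.

Two users share about $k=np^2$ items, so $s_{uv}^2$ has an error of order $k^{-1/2}$. If many users lie within that error of the target, noise decides which of them appear nearest. Song [15, Section 4.3] compares the kernel parameter $\lambda$ to an inverse temperature, and notes that one row dominates at zero temperature. That calculation replaces $s_{uv}^2$ by its mean. We keep the fluctuations and ask: *which rows does the sample variance select?*

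## 1.2 Related Work

**Neighborhood methods:** Li, Shah, Song and Yu [10] prove consistency of the $K$-nearest neighbor algorithm. Related estimators are studied in [5, 13]. These analyses bound the error of the estimated distances uniformly and pass it into the squared bias, which leaves a term of order at least $k^{-1/2}$. They are non-asymptotic and need fewer assumptions than ours. Dwivedi et al. [6] obtain a near-quadratic improvement by changing to a doubly robust estimator, analyzed with sample splitting. The user-item kernel algorithm is the one used in the experiments of [15], where its consistency is left open.

**Optimal weights:** With exact distances, suitably decaying weights improve on uniform weights by a constant factor; see Samworth [14] for classification. In our regime they give no first-order improvement. The exponential tilt caused by selecting on a noisy score is familiar from work on selection bias [7].

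**Random energy models:** Freezing of sums of random exponentials goes back to Derrida [4]; see [1, 3] for rigorous treatments and [8] for averaged moments of the weights. Lemma 5 adapts arguments from this theory. Biroli and Mézard [2] and Zavatone-Veth and Pehlevan [17] connect it to kernel estimators with observed features of growing dimension. Here the dimension is fixed, and the random energies are the mutually dependent errors of the estimated distances.

## 1.3 Our Contribution

Under the assumptions of Section 2.1, we find the law of the selected neighbors and the exact risk of the $K$-nearest neighbor algorithm (Theorem 1). We then determine the best risk among local monotone weights and among Gaussian kernels (Theorem 2). Finally, we locate the freezing transition of the user-user and user-item kernel algorithms (Theorems 3 and 4). No sample splitting is used. Our lower bounds concern these families of algorithms and are not minimax bounds.

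## 1.4 Organization

Chapter 2 gives the model and algorithms. Chapter 3 proves the theorems from lemmas established in Chapter 4. Chapter 5 concludes, and the Appendix states the cited tools.

# Chapter 2. Model and Algorithms

## 2.1 Model and Notation

Ratings follow
$$A(v,j)=R(v,j)+\eta_{vj},\qquad R(v,j)=f(x_v,y_j),$$
and are observed when $M_{vj}=1$. We predict an unobserved entry $(u,i)$. Except in Theorem 4, we condition on $x_u=x$, and MSE denotes $\mathbb E(\hat R-R(u,i))^2$ over all other randomness.

Let $g_a$ be the function $f(a,\cdot)-f(x,\cdot)$ minus its mean under the column law $P_2$. With $\|\cdot\|$ the norm of $L^2(P_2)$ and $P_1$ the row law, put
$$\sigma^2(a)=\|g_a\|^2,\qquad F(t)=P_1(\sigma^2\le t),\qquad g_v=g_{x_v},\qquad t_v=\sigma^2(x_v).$$

**Assumptions.** The model is fixed, and $n\to\infty$.

1. The function $f$ is bounded and measurable. The features are i.i.d. from $P_1$ and $P_2$ on compact metric spaces. The $M_{vj}$ are i.i.d. Bernoulli$(p)$. The noise is i.i.d., bounded and centered, with variance $\gamma^2>0$. These families are independent.
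2. For some $d>0$ and $c_x>0$, we have $F(0)=0$, $F$ is $C^1$ on an interval $(0,t_0)$, and $F'(t)\sim c_xt^{d/2-1}$ as $t\downarrow0$.
3. For some $c,C>0$,
$$m\le n^C,\qquad p\le n^{-c},\qquad k:=np^2\ge n^c,\qquad L:=\log\big(mp/k^{d/4}\big)\ge c\log n .$$
4. For some $\alpha\in[1/2,1]$ and nonzero $B\in L^2(P_2)$,
$$\mathbb E[g_v\mid t_v\le t]=t^\alpha(B+o(1))\quad\text{in }L^2(P_2),\text{ as }t\downarrow0 .$$

Assumptions 1–3 hold throughout. Assumption 4 is used only where stated. Define
$$\tau^2=2\mathbb E\eta^4+2\gamma^4,\qquad \lambda_c=\frac{\sqrt{2kL}}{\tau},\qquad \kappa=\frac{\Gamma(1+\alpha+d/2)}{\Gamma(1+d/2)},\qquad C_*=\kappa^2\|B\|^2 .$$

**Example 1 (smooth points).** Suppose that near $x$ the row space is an open subset of $\mathbb R^d$, $P_1$ has a smooth positive density, and $a\mapsto g_a$ is smooth with injective derivative. Suppose also that $\sigma^2$ is bounded away from zero outside each neighborhood of $x$. The Morse lemma gives coordinates $w$ in which $\sigma^2=|w|^2$, so Assumption 2 holds. Let $q$ be the density in these coordinates. Taylor expansion over a ball gives Assumption 4 with $\alpha=1$ and
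$$B=\tfrac1{d+2}\big(\tfrac12\Delta g+\nabla\log q\cdot\nabla g\big)(0),$$
provided that this function is nonzero.

**Example 2 (a boundary point).** Let $f(a,y)=ay$, with $a$ uniform on $[0,1]$ and $\operatorname{Var}y=1$. At $x=0$ we have $d=1$, $\alpha=1/2$ and $C_*=1/\pi$.

**Conventions.** Write $\ell=\log n$, and let $\tilde O$ hide powers of $\ell$. A quantity is *negligible* if it is smaller than every power of $1/n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All estimators are bounded, so such complements can be discarded. Constants may depend on the model and on $x$.

## 2.2 Description of the Algorithms

The candidate rows are $V=\{v:M_{vi}=1\}$. Let $\mathcal O_{uv}$ be the set of columns observed in both rows $u$ and $v$. Let $m_{uv}$ and $s_{uv}^2$ be the sample mean and unbiased sample variance of $A(u,j)-A(v,j)$ over $\mathcal O_{uv}$. W.o.p. every overlap has size $k+\tilde O(\sqrt k)$, so any overlap threshold $2\le\beta\le k/2$ is inactive. Undefined estimates are set to zero.

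**User-user weights.** For nonnegative weights summing to one, let
$$\hat R=\sum_{v\in V}W_v\,\big(A(v,i)+m_{uv}\big).$$
Rank the candidates by $s_{uv}^2$, breaking ties by index, and let $\mathcal N_K$ contain the first $K$. The *$K$-nearest neighbor rule* is uniform on $\mathcal N_K$. The *Gaussian rule* has $W_v\propto e^{-\lambda s_{uv}^2}$.

A rule is *monotone* if its weights are nonincreasing in rank and do not use the ratings in column $i$. They may depend on all other data. It is *local* if, for some deterministic $K_1=o(mp)$, the weight outside $\mathcal N_{K_1}$ is w.o.p. negligible.

Let $D_{vj}=g_v(y_j)+\eta_{vj}-\eta_{uj}$, with average $\bar D_v$ over $\mathcal O_{uv}$. Then
$$\hat R-R(u,i)=\sum_vW_v\big(g_v(y_i)+\eta_{vi}-\bar D_v\big).\tag{2.1}$$
For a monotone rule, integrating over $y_i$ and the noise in column $i$ gives
$$\mathrm{MSE}=\mathbb E\Big[\big\|\textstyle\sum_vW_vg_v\big\|^2+\big(\sum_vW_v\bar D_v\big)^2+\gamma^2|W|^2\Big],\qquad |W|^2=\sum_vW_v^2.\tag{2.2}$$

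**User-item weights.** The algorithm of [15, Section 3.2.2] averages $A(u,j)+A(v,i)-A(v,j)$ over all pairs $(v,j)$ for which these three entries are observed. Its weights are proportional to $\exp(-\lambda\min\{s_{uv}^2,s_{ij}^2\})$, where $s_{ij}^2$ is the column analogue of $s_{uv}^2$.

## 2.3 Some Intuition

Lemma 1 shows that, up to a common shift $s_0$ and a small error, $s_{uv}^2$ equals the *score*
$$U_v=t_v-\omega G_v,\qquad \omega^2=\big(\tau^2-p\operatorname{Var}(\eta^2)\big)/k,$$
where the $G_v$ are independent standard normals. Given $U_v=-z\omega$, the feature $x_v$ has law proportional to
$$\exp\Big(-\frac{z\,\sigma^2(a)}{\omega}-\frac{\sigma^4(a)}{2\omega^2}\Big)P_1(da).\tag{2.3}$$
About $e^L$ candidates have $t_v\le\omega$, so the $K$th smallest score has $z\approx\sqrt{2(L-\log K)}$. For such large $z$, the first term in (2.3) dominates. Selection by rank therefore acts as a Gaussian kernel.

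The proofs use the level sets
$$I(h)=\{v\in V:U_v\le h\},\qquad \tilde I(h)=\{v\in V:s_{uv}^2-s_0\le h\}.$$
Put $\nu(h)=\mathbb E|I(h)|$ and $r=r(h)=h_++\omega\ell$, and define $h_K$ by $\nu(h_K)=K$. Let $T_h>0$ have density proportional to $F(t)e^{-(t-h)^2/2\omega^2}$. Set $\rho(h)=\mathbb ET_h^\alpha$ and $\rho_K=\rho(h_K)$. Finally, $\delta=n^{-c_1}\sqrt\omega$, with $c_1>0$ from Lemma 1.

# Chapter 3. Main Theorems

## 3.1 The Law of the Nearest Neighbors

**Theorem 1.** *Fix $\epsilon>0$. Let $1\le K\le e^{(1-\epsilon)L}$ and $\lambda_K=\sqrt{2k(L-\log K)}/\tau$.*

*(a) The feature of a uniformly chosen member of $\mathcal N_K$ has law within total variation distance $o(1)$ of the probability measure proportional to $e^{-\lambda_K\sigma^2(a)}P_1(da)$.*

*(b) Under Assumption 4, the $K$-nearest neighbor rule has*
$$\mathrm{MSE}\sim C_*\lambda_K^{-2\alpha}+\gamma^2/K .$$

Thus $K$ can grow by a power of $n$ while the bias changes only by a constant factor.

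### 3.1.1 Proof of Theorem 1

By Lemma 2(a), $-h_K/\omega^2\sim\lambda_K$ and $\rho_K\sim\kappa\lambda_K^{-\alpha}$. Lemma 4 gives (b).

For (a), let $\mathcal N_K^\circ$ contain the $K$ candidates with the smallest scores. We first show that $|\mathcal N_K\triangle\mathcal N_K^\circ|=o_P(K)$. If $K\ge\delta^{-1/4}$, both sets differ from $I(h_K)$ in $o(K)$ rows, by Lemma 3(b) and binomial concentration.

Otherwise, put $h'=h_{K\ell^3}<0$. By Lemmas 2(b) and 3(a), both sets lie in $I(h')$ w.o.p. Since $\nu'$ increases on the negative axis, the expected number of pairs in $I(h')$ with scores within $6\delta r$ of each other is $\tilde O(\delta K^2)=o(1)$. In the absence of such pairs, the two rankings agree on $I(h')$.

Now choose a member of $\mathcal N_K^\circ$ uniformly. With probability tending to one, its score lies between $h_{K/\ell}$ and $h_{K\ell^3}$. It then equals $-z\omega$ with $z\sim\omega\lambda_K\to\infty$. Given $V$ and all scores, its feature has law (2.3).

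Writing $w=\lambda_K\sigma^2(a)$, the exponential in (2.3) differs from $e^{-w}$ by at most $o(1)(w+w^2)e^{-w/2}$. By Assumption 2, this bound has $P_1$-integral $o(\lambda_K^{-d/2})$, while $\int e^{-w}dP_1\asymp\lambda_K^{-d/2}$. This proves (a). ∎

## 3.2 Optimal Weights

**Theorem 2.** *Let Assumption 4 hold, and suppose that $\alpha\log k/L\to\theta\in(0,1)$. Put*
$$R_*=C_*\left(\frac{\tau^2}{2k\,\log(mp/k^{\alpha+d/4})}\right)^{\alpha}.$$

*(a) Every local monotone rule has $\mathrm{MSE}\ge(1-o(1))R_*$. The $K$-nearest neighbor rule with $K=\lceil k^\alpha\ell^2\rceil$ has $\mathrm{MSE}\sim R_*$.*

*(b) For the Gaussian rule,*
$$\inf_{\lambda\ge\ell^2}\mathrm{MSE}\sim\Big(\frac{1-\theta}{b_*^2}\Big)^\alpha R_*,\qquad b_*=\begin{cases}\sqrt{(1-\theta)/2},&\theta\ge1/3,\\ \sqrt{1+\theta}-\sqrt\theta,&\theta\le1/3.\end{cases}$$
*Every asymptotically optimal choice in this range satisfies $\lambda\sim b_*\lambda_c$.*

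The factor in (b) exceeds one, and equals $2^\alpha$ when $\theta\ge1/3$. For any fixed $d$, the hypothesis on $\theta$ holds when $m=n$ and $p=n^{-1/2+\epsilon}$ with $\epsilon>0$ small.

For example, take $f(a,y)=\sqrt2\cos(a-y)$ with uniform features on the circle. At every $x$ we have $d=\alpha=1$ and $C_*=1/16$. For $m=n$ and $p=n^{-\xi}$ with $1/6<\xi<1/2$, the optimal risk is
$$R_*=\frac{\tau^2}{32\,k\log(np/k^{5/4})}.$$
In Example 2 it has order $(k\log n)^{-1/2}$. The usual term $k^{-1/2}$ is therefore sharp up to $\sqrt{\log n}$ at that point.

### 3.2.1 Proof of Theorem 2

We use the mixing weights $\pi_K$ and the mean $\bar\rho$ of Lemma 4.

*(a)* The upper bound follows from Theorem 1(b). For the lower bound, let $K_0=\lceil k^\alpha\rceil$, so that $\|B\|^2\rho_{K_0}^2\sim R_*$. We may take $K_1\ge K_0$. Along any subsequence with $\mathrm{MSE}\le R_*$, equation (2.2) gives $K_0\mathbb E|W|^2=O(\ell^{-\alpha})$. Hence
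$$\sum_{K<K_0}\pi_K\le\sum_{K<K_0}W_{(K)}\le\sqrt{K_0}\,|W|=o_P(1).$$
Since $\rho_K$ is increasing, $\mathbb E\bar\rho^2\ge(1-o(1))\rho_{K_0}^2$. Lemma 4 completes the proof.

*(b)* For $\lambda\ge\ell^2$, Lemma 1 shows that rows with $t_v>\ell^{-1/2}$ have negligible weight. The other candidates number $o(mp)$. These rules are therefore local, with a common $K_1$.

Write $e^{-\lambda s}=\int_s^\infty\lambda e^{-\lambda h}dh$. This shows that $\pi$ is the law of $|\tilde I(h)|$ when $h$ is drawn with density proportional to $\lambda e^{-\lambda h}|\tilde I(h)|$. The law of $h$ decreases stochastically in $\lambda$, so $\bar\rho$ is nonincreasing in $\lambda$.

Fix $b\in(0,1)$ and take $\lambda=b\lambda_c$. By Lemma 5(a,b), the normalizer of this density is w.o.p. at least $e^{(1+b^2-\epsilon')L}$, for any fixed $\epsilon'>0$. The region $h>\omega\ell$ has negligible mass. The region $0\le h\le\omega\ell$ has unnormalized mass at most $e^{L+o(L)}$.

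At $h=-\zeta\omega\sqrt{2L}<0$, Lemmas 2(a) and 3(a) bound the expected unnormalized density in $\zeta$ by
$$\exp\big\{\big(1+b^2-(\zeta-b)^2+o(1+\zeta)\big)L\big\}.$$
So for each small $\epsilon>0$, the expected mass outside $|\zeta-b|\le\epsilon$ is polynomially small.

Inside that interval, $|\tilde I(h)|\sim\nu(h)$ w.o.p., and the corresponding $\rho_K$ is $(1+O(\epsilon))\kappa\lambda^{-\alpha}$. For all $h\le\omega\ell$ it is $\tilde O(\lambda^{-\alpha})$. Thus $\mathbb E\bar\rho^2\sim\kappa^2\lambda^{-2\alpha}$, and Lemmas 4 and 5(c) give
$$\mathrm{MSE}=(1+o(1))\,C_*(b\lambda_c)^{-2\alpha}+e^{-(J(b)+o(1))L}.\tag{3.1}$$

The function $J$ is strictly decreasing, $J(b_*)=\theta$, and $R_*=e^{-(\theta+o(1))L}$. Letting $b\uparrow b_*$ in (3.1) gives the upper bound.

For the lower bound, fix $b\in(0,1)$. By monotonicity of $\bar\rho$, every $\lambda\in[\ell^2,b\lambda_c]$ has risk at least $(1-o(1))C_*(b\lambda_c)^{-2\alpha}$. If $b>b_*$, every $\lambda\ge b\lambda_c$ has risk of larger order than $R_*$, by Lemma 5(c) and monotonicity of $|W|^2$. These two facts prove the remaining claims. ∎

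## 3.3 Freezing of the Gaussian Kernel

Let $\eta_1,\eta_2,\dots$ be independent copies of the noise. Set $X_b=0$ for $b\le1$ and $X_\infty=\eta_1$. For $1<b<\infty$, set $X_b=\sum_jQ_j\eta_j$, where $(Q_j)$ is an independent Poisson–Dirichlet$(1/b,0)$ sequence (Appendix A.3).

**Theorem 3.** *If $\lambda\to\infty$ and $\lambda/\lambda_c\to b\in[0,\infty]$, the error of the Gaussian rule converges in law to $X_b$, and*
$$\mathrm{MSE}\to\gamma^2(1-1/b)_+ .$$

### 3.3.1 Proof of Theorem 3

By Lemma 1, w.o.p. both $s_{uv}^2-2\gamma^2-t_v$ and $\bar D_v$ are $o(1)$, uniformly in $v$. For fixed $\epsilon>0$, a positive fraction of the candidates has $t_v\le\epsilon/2$. Therefore
$$\sum_{v:\,t_v>\epsilon}W_v=O(e^{-\lambda\epsilon/3}).\tag{3.2}$$
Since $\|\sum W_vg_v\|^2\le\sum W_vt_v$, the error (2.1) equals $\sum W_v\eta_{vi}+o(1)$ in $L^2$.

Lemma 5(a,d) now settles $1<b<\infty$. Since $|W|^2$ is nondecreasing in $\lambda$, comparison with these cases gives $\mathbb E|W|^2\to0$ for $b\le1$ and $\mathbb E|W|^2\to1$ for $b=\infty$. In the last case, the largest weight tends to one. ∎

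## 3.4 The User-Item Algorithm

Both target features are now random, and we take $m\ge n$ without loss of generality. Primes denote column quantities: $d'$, $k'=mp^2$, $L'=\log(np/k'^{\,d'/4})$, and so on. Define
$$\Psi(\lambda)=-\frac d2\log\lambda+\max_{0\le z\le\sqrt{2L}}\Big(\frac{\lambda\tau z}{\sqrt k}-\frac{z^2}2\Big),$$
and let $\Psi'$ be its column analogue.

**Theorem 4.** *Let Assumptions 1–3 hold for the matrix and its transpose, at almost every target feature, with constant dimensions $d$ and $d'$. Let $\lambda\to\infty$, $\lambda/\lambda_c\to b<\infty$ and $\lambda/\lambda_c'\to b'$. The user-item algorithm satisfies the following.*

*(a) If $b\le1$ and $b'\le1$, its MSE tends to zero.*

*(b) Let $b>0$. Its error converges in law to $X_b$ if $\liminf(\Psi-\Psi')/\ell>0$, and to $X_{b'}$ if $\liminf(\Psi'-\Psi)/\ell>0$.*

*(c) If $d\le d'$, its error converges in law to $X_b$.*

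**Example 3 (a jump).** Let $f(a,y)=\sum_{j=1}^5a_jy^j$, with uniform features on $[0,1]^5$ and $[0,1]$. Then $d=5$ and $d'=1$. Take $m=9n$ and $p=n^{-1/4}$, so that $b'=b/(3\sqrt5)$.

For $1\le b\le3\sqrt5$, we have $8(\Psi-\Psi')/\ell\to2b-5-b^2/9$. The limit is negative for $0<b<1$ and positive for $b>3\sqrt5$. Thus the limiting risk is $0$ for $b<3$ and $\gamma^2(1-1/b)$ for $b>3$. At $b=3$ the algorithm abandons a consistent item-item estimate for a frozen user-user estimate.

### 3.4.1 Proof of Theorem 4

Write $a_v=e^{-\lambda s_{uv}^2}$ and $a_j'=e^{-\lambda s_{ij}^2}$, with averages $\bar a$ and $\bar a'$ over the candidates. A pair $(v,j)$ has weight $a_v+a_j'-\min(a_v,a_j')$.

W.o.p. every candidate row lies in $(1+o(1))k$ pairs. Every candidate column lies in $(1+o(1))k'$ pairs, of which a fraction $F(\epsilon)+o(1)$ has $t_v\le\epsilon$. Bound the minimum by $a_v$ when $t_v>\epsilon$, and by $a_j'$ otherwise. By (3.2), summing over pairs,
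$$\sum\min(a_v,a_j')\le o(1)\sum a_v+(F(\epsilon)+o(1))\sum a_j'.$$
Let $\epsilon\downarrow0$. The basic estimates are bounded, and in row $v$ they average to $A(v,i)+m_{uv}$. Hence
$$\hat R=\frac{\bar a\,\hat R^{\rm row}+\bar a'\,\hat R^{\rm col}}{\bar a+\bar a'}+o_P(1),\tag{3.3}$$
where $\hat R^{\rm row}$ and $\hat R^{\rm col}$ are the two Gaussian rules. Theorem 3 gives (a).

Since $\lambda_c=O(\lambda_c')$, Lemma 5 applies to both sides when $b>0$. It yields $\log(\bar a/\bar a')=\Psi-\Psi'+o_P(\ell)$, proving (b).

For (c), the case $b=0$ follows from (a), so let $b>0$. We have $L\ge L'$ and $k\le k'$. The maximum in $\Psi$ has order $\ell$, and is a convex function of $\lambda/\sqrt k$ that vanishes at zero. Thus (b) applies if $d<d'$ or $\liminf m/n>1$. Passing to subsequences, only the case $d=d'$, $m/n\to1$ remains. Here $b'=b$, and by (a) we may assume $b>1$.

Condition on $x_u$ and $y_i$. Let $V_0=\{v\in V:t_v\le\ell^2/\lambda\}$, and define $V_0'$ likewise. These sets carry all but negligible weight and are measurable with respect to the $\sigma$-field $\mathcal G$ of Lemma 1. W.o.p. they contain a fraction $O(n^{-c})$ of the candidates.

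For the column statistics only, resample the masks and noise in $V_0\times V_0'$. Given $\mathcal G$, the column analogue of the sum $S_v$ in (4.1) changes by a centered sum with variance $O(p|V_0|)=O(n^{-c}k')$. By Bernstein's inequality and (4.1), each $a_j'$ changes by a factor $1+o(1)$.

The row statistics on $V_0$ and the new column statistics on $V_0'$ use disjoint entries outside row $u$ and column $i$. Their normal variables in Lemma 1 can therefore be taken independent. The families $(t_v,\eta_{vi},M_{vi})_v$ and $(t_j',\eta_{uj},M_{uj})_j$ are also independent.

Lemma 5(d) now gives two independent marked Poisson limits, each with a deterministic scale factor. Pass to a subsequence on which the ratio of these factors converges in $[0,\infty]$. After division by the larger factor, the union has intensity proportional to $w^{-1-1/b}dw$. By (3.3), the error converges to $X_b$. ∎

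# Chapter 4. Useful Lemmas and their Proofs

## 4.1 Gaussian Approximation of Sample Means and Variances

Let $\mathcal G$ be generated by all features, and by the masks and noise in row $u$ and column $i$.

**Lemma 1.** *On an extended probability space there are standard normals $G_v,H_v$ $(v\ne u)$, independent of one another and of $\mathcal G$, a random variable $s_0$, and a constant $c_1>0$, such that w.o.p., for all $v$,*
$$|s_{uv}^2-s_0-U_v|\le\delta(\omega+t_v),\qquad \big|\bar D_v-\gamma\sqrt{2/k}\,H_v\big|\le n^{-c_1}(\omega+t_v),$$
*and $|s_0-2\gamma^2|\le n^{-c_1}\omega$. The pair $(G_v,H_v)$ depends only on $\mathcal G$, row $v$, and auxiliary randomness.*

*Proof.* Put
$$\xi_{vj}=(D_{vj}^2-t_v-2\gamma^2,\ D_{vj}),\qquad S_v=\sum_jM_{uj}M_{vj}\,\xi_{vj}.$$
Given $x_v$, the vector $\xi_{vj}$ is bounded and centered. Since $g_v$ is centered and $\eta_{vj}-\eta_{uj}$ is symmetric, its covariance is $\operatorname{diag}(\tau^2,2\gamma^2)+O(t_v)$.

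Bernstein's inequality gives $S_v=\tilde O(\sqrt k)$ w.o.p. Expanding the sample mean and variance,
$$(s_{uv}^2-t_v-2\gamma^2,\ \bar D_v)=S_v/k+\tilde O(1/k).\tag{4.1}$$

Given $\mathcal G$, the $S_v$ are independent. We compute their conditional moments. With $g=g_v(y_j)$,
$$\bar\xi_{vj}:=\mathbb E[\xi_{vj}\mid\mathcal G]=\big((\eta_{uj}^2-\gamma^2)+(g^2-t_v-2g\eta_{uj}),\ \ g-\eta_{uj}\big).$$
The term $g^2-t_v-2g\eta_{uj}$ is centered with variance $O(t_v)$. Define
$$s_0=2\gamma^2+\frac1{np}\sum_jM_{uj}(\eta_{uj}^2-\gamma^2).$$
Bernstein's inequality over the columns gives, w.o.p., $s_0-2\gamma^2=\tilde O((np)^{-1/2})$ and
$$\mathbb E[S_v\mid\mathcal G]/k=\Big(s_0-2\gamma^2+\tilde O\big(\sqrt{t_v/(np)}+1/(np)\big),\ \ \tilde O\big((np)^{-1/2}\big)\Big).$$
In the same way,
$$\operatorname{Cov}(S_v\mid\mathcal G)=\sum_jM_{uj}\big(p\,\mathbb E[\xi_{vj}\xi_{vj}^\top\mid\mathcal G]-p^2\bar\xi_{vj}\bar\xi_{vj}^\top\big)=k\big(\Sigma+\tilde O(t_v+(np)^{-1/2})\big),$$
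where $\Sigma$ is $\operatorname{diag}(\tau^2,2\gamma^2)$ minus $p$ times the covariance matrix of $(\eta^2,-\eta)$.

Apply Appendix A.2 conditionally on $\mathcal G$, separately to each row. W.o.p.,
$$S_v=\mathbb E[S_v\mid\mathcal G]+\operatorname{Cov}(S_v\mid\mathcal G)^{1/2}\,Y_v+\tilde O(1).$$
The $Y_v$ are conditionally i.i.d. standard normal vectors, and so are independent of $\mathcal G$. The matrix $\Sigma$ is uniformly positive definite. By the square root bound in Appendix A.2, replacing the covariance by $k\Sigma$ changes $S_v/k$ by $\tilde O(t_v/\sqrt k+1/k)$.

Rotate or reflect $Y_v$ into $(G_v,H_v)$ so that
$$k^{-1/2}\Sigma^{1/2}Y_v=\big(-\omega G_v,\ \gamma\sqrt{2/k}\,H_v+\tilde O(p\omega)\big).$$
The remaining errors in the two coordinates of (4.1) are
$$\tilde O\big(\omega^2+\omega t_v+\omega\sqrt{pt_v}\big)\qquad\text{and}\qquad\tilde O\big(\omega^2+\omega t_v+\omega\sqrt p\big).$$
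Finally, $\omega\sqrt{pt_v}\le\sqrt{p\omega}\,(\omega+t_v)$, and both $p$ and $\omega$ are polynomially small. ∎

From now on we also use that $|G_v|,|H_v|\le\ell$ for all $v$, w.o.p.

## 4.2 Level Sets of the Scores

**Lemma 2.** *(a) Uniformly in $z\ge0$,*
$$\nu(-z\omega)\asymp e^{L-z^2/2}(1+z)^{-1-d/2}.$$
*If $z\to\infty$, the ratio of the two sides converges, and $\rho(-z\omega)\sim\kappa(\omega/z)^\alpha$.*

*(b) The function $\rho$ is increasing. Uniformly for $h_1-\omega\le h\le o(1)$, we have $T_h\le r$ w.o.p., $\rho(h)\ge r^\alpha\ell^{-O(1)}$, and $\nu'(h)/\nu(h)=\tilde O(1/r)$.*

*Proof.* With $\varphi$ the standard normal density,
$$\nu(-z\omega)=(m-1)p\,\varphi(z)\int_0^\infty F(\omega y)e^{-zy-y^2/2}\,dy .$$
The ratio $F(t)/t^{d/2}$ is bounded and has a positive limit at zero. Substituting $y=w/(1+z)$ and using dominated convergence gives the claims about $\nu$. The integrand is proportional to the density of $T_h/\omega$. So $zT_h/\omega$ converges, with its moments, to a Gamma variable of shape $1+d/2$. This proves (a).

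The laws of $T_h$ have a monotone likelihood ratio, so $\rho$ increases. Also $T_h$ has the law of $h+\omega G_v$ given $U_v\le h$. This event has probability at least $n^{-O(1)}$, so $|T_h-h|\le\omega\ell$ w.o.p., and the exception contributes negligibly to moments.

If $h\le2\omega\ell$, then $\rho(h)\ge\rho(h_1-\omega)\asymp(\omega/\sqrt\ell)^\alpha$, and
$$\nu'(h)/\nu(h)=\mathbb E[T_h-h]/\omega^2=O(\ell/\omega).$$
If $h>2\omega\ell$, then $\rho(h)\asymp h^\alpha$. Convolving $F$ and $dF$ with the normal law gives $\nu(h)\asymp mp\,h^{d/2}$ and $\nu'(h)\asymp mp\,h^{d/2-1}$. ∎

## 4.3 Averages over the Nearest Neighbors

**Lemma 3.** *Let $K_1=o(mp)$. W.o.p. the following hold, uniformly in $h$ and in $1\le K\le K_1$.*

*(a) Rows in $I(h)\cup\tilde I(h)$ have $t_v\le2r$, and $I(h-3\delta r)\subset\tilde I(h)\subset I(h+3\delta r)$.*

*(b) $|\mathcal N_K\triangle I(h_K)|=\tilde O(\sqrt K+\delta K)$, and rows in $\mathcal N_K$ have $t_v=O(r(h_K))$.*

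*(c) Under Assumption 4,*
$$\Big\|\frac1K\sum_{v\in\mathcal N_K}g_v-\rho_KB\Big\|+\Big|\frac1K\sum_{v\in\mathcal N_K}\bar D_v\Big|=o(\rho_K)+O\big(\ell^{-1}K^{-1/2}\big).$$

*Proof.* Part (a) follows from Lemma 1 and $|G_v|\le\ell$.

Take $h=h_K$, which is $o(1)$, and write $I=I(h)$ and $\tilde I=\tilde I(h)$. By Lemma 2(b), the outer sets in (a) differ in $\tilde O(\delta K)$ rows in expectation. Binomial concentration gives
$$|\tilde I\triangle I|=\tilde O(\delta K+1),\qquad |I|=K+\tilde O(\sqrt K).$$
The sets $\tilde I$ and $\mathcal N_K$ are nested, which proves the first claim of (b).

Next, $K\le mpF(r)+o(1)$, while $(1+o(1))2^{d/2}mpF(r)$ candidates have $t_v\le2r$. All of them lie in $\tilde I(4r)$. Hence $\mathcal N_K\subset\tilde I(4r)$, and (a) gives the second claim.

For (c), the event $U_v\le h$ is the event $t_v\le h+\omega G_v$. Conditioning on $G_v$ and using Assumption 4 and Lemma 2(b),
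$$\mathbb E[g_v\mid U_v\le h]=\rho_K(B+o(1)).$$
The vectors $g_v\mathbf 1\{v\in I,\ t_v\le r\}$ are independent, with norms at most $\sqrt r$ and total second moment at most $rK$. The truncation at $r$ has negligible effect. By Appendix A.1,
$$\sum_{v\in I}g_v=K\rho_K(B+o(1))+\tilde O(\sqrt{rK}).$$
The $H_v$ are independent of $I$, so $\sum_{v\in I}H_v=\tilde O(\sqrt K)$.

Use (b) to pass from $I$ to $\mathcal N_K$ in both sums, and Lemma 1 to pass from $H_v$ to $\bar D_v$. Since $\delta\sqrt r\le n^{-c_1}r$, the left side of (c) is
$$o(\rho_K)+\tilde O(n^{-c_1}r)+O\big(\ell^{A}\sqrt{r/K}\big)$$
for a constant $A$. The middle term is $o(\rho_K)$, by Lemma 2(b) and $\alpha\le1$.

If $r\le\ell^{-2A-2}$, the last term is $O(\ell^{-1}K^{-1/2})$. Otherwise $K\ge mp\,\ell^{-O(1)}$ and $\rho_K\ge\ell^{-O(1)}$, so it is $o(\rho_K)$. A union bound over $K$ finishes the proof. ∎

**Lemma 4.** *Let Assumption 4 hold. For a local monotone rule with ranked weights $W_{(K)}$, put*
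$$\pi_K=K\big(W_{(K)}-W_{(K+1)}\big),\qquad\bar\rho=\sum_K\pi_K\,\rho_{\min(K,K_1)}.$$
*Then $\mathrm{MSE}\sim\|B\|^2\,\mathbb E\bar\rho^2+\gamma^2\,\mathbb E|W|^2$.*

*Proof.* The rule is the mixture of the $K$-nearest neighbor rules with probabilities $\pi_K$. The mass of $\pi$ beyond $K_1$ is negligible. Summation by parts and the Cauchy–Schwarz inequality give
$$\sum_K\pi_KK^{-1/2}=\sum_KW_{(K)}\big(\sqrt K-\sqrt{K-1}\big)\le|W|\sqrt{1+\log m}.$$
By Lemma 3(c),
$$\Big\|\sum_vW_vg_v-\bar\rho B\Big\|+\Big|\sum_vW_v\bar D_v\Big|=o(\bar\rho+|W|).$$
Substitute this into (2.2). Negligible terms are absorbed because $|W|^2\ge1/m$. ∎

## 4.4 Gaussian Weights

For the Gaussian rule, $\log|W|^2=\Phi(2\lambda)-2\Phi(\lambda)$, where $\Phi(\lambda)=\log\sum_ve^{-\lambda s_{uv}^2}$ is convex. Hence $|W|^2$ is nondecreasing in $\lambda$. Write $Z(\lambda)=\sum_{v\in V}e^{-\lambda U_v}$.

**Lemma 5.** *Let $\lambda\ge n^c$ for some $c>0$, and let $\lambda/\lambda_c\to b<\infty$.*

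*(a) W.o.p., $e^{-\lambda(s_{uv}^2-2\gamma^2)}\sim e^{-\lambda U_v}$ uniformly over rows with $t_v\le\ell^2/\lambda$. The other rows have negligible share under both weightings.*

*(b) $\log(Z/(mp))=\Psi(\lambda)+o_P(\ell)$. For each $\epsilon>0$, the lower bound $\Psi-\epsilon\ell$ holds w.o.p.*

*(c) If $0<b<1$, then $\mathbb E|W|^2=e^{-(J(b)+o(1))L}$, where*
$$J(b)=1-2b^2\ \text{ for } b^2\le1/3,\qquad J(b)=\frac{(1-b^2)^2}{4b^2}\ \text{ for } b^2\ge1/3 .$$

*(d) If $b>1$, the points $w_v=e^{-\lambda(U_v-h_1)}$, $v\in V$, marked by $\eta_{vi}$, converge to a Poisson process of intensity $b^{-1}w^{-1-1/b}dw$ with independent noise marks. The sums $\sum w_v$, $\sum w_v^2$ and $\sum w_v\eta_{vi}$ converge jointly with them.*

*Proof.* For $0\le z\le(1-\epsilon)\sqrt{2L}$, count the candidates with $t_v\le1/\lambda$ and $G_v\ge z$. This count is binomial, with polynomially large mean of order $mp\,\lambda^{-d/2}e^{-z^2/2}/(1+z)$. Each such row contributes at least $e^{\lambda\omega z-1}$ to $Z$. Optimizing over $z$ gives the lower bound in (b).

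For the upper bound when $b\le1$, apply Markov's inequality with
$$\mathbb EZ\asymp mp\,\lambda^{-d/2}e^{\lambda^2\omega^2/2}.\tag{4.2}$$
When $b>1$, use $Z(\lambda)\le Z(\lambda_c)^{\lambda/\lambda_c}$, which gives $\log Z\le2bL+o_P(\ell)$. This proves (b).

The first claim of (a) follows from Lemma 1 and $\lambda\omega=O(\sqrt\ell)$. Each other row has unnormalized weight at most $e^{-\ell^2/2}$, whereas $Z\ge1$ w.o.p. by the count with $z=0$.

For (c), part (a) lets us use the weights $e^{-\lambda U_v}/Z$. Put $Z_0=e^{(1+b^2)L}$. W.o.p. $Z\ge Z_0e^{-\epsilon L}$. Independently of row $v$, the sum over the other rows is at most $2\mathbb EZ=Z_0e^{o(L)}$ with probability at least $1/2$. Therefore
$$\mathbb E|W|^2=e^{o(L)}\,\mathbb E\sum_{v\in V}\min\{1,e^{-\lambda U_v}/Z_0\}^2 .$$
Write $U_v=-\zeta\omega\sqrt{2L}$. Rows with $\zeta<0$ contribute at most $e^{L+o(L)}/Z_0^2$. By Lemma 2(a) and Laplace's method,
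$$\frac1L\log\mathbb E|W|^2\to\max_{\zeta\ge0}\big[1-\zeta^2+2\min\{0,\ 2b\zeta-1-b^2\}\big].$$
The maximum is attained at $\zeta=\min\{2b,(1+b^2)/(2b)\}$ and equals $-J(b)$.

For (d), write $h_1=-z_1\omega$, so that $\lambda\omega/z_1\to b$. Lemma 2(a) gives $\nu(h_1+y\omega/z_1)\to e^y$ for fixed $y$. The expected number of points above $w$ thus tends to $w^{-1/b}$. The rows' scores and marks are independent, so Poisson convergence follows.

To control small points, we claim that
$$\nu(h_1+y\omega/z_1)\le C(1+y)e^y\qquad(y\ge0).$$
For $y\le z_1^2/2$ this follows from Lemma 2(a). For larger $y$, the inequality $\nu(h)\le e^{z_1h/\omega}\,\mathbb EZ(z_1/\omega)$ and (4.2) give the bound $Cz_1e^y$, which suffices. Consequently, for a fixed $b_1\in(1,b)$,
$$\mathbb E\sum_vw_v\mathbf 1\{w_v\le\epsilon\}\le C\int_0^\epsilon w^{-1/b_1}dw .$$
This tends to zero with $\epsilon$, so the three sums converge. ∎

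# Chapter 5. Conclusion and Future Work

When many rows lie within the error of the sample variance, that error sets the bandwidth of collaborative filtering. In the regime studied here, it determines the law of the neighbors, the best risk of local monotone weights, and the value of $\lambda$ at which averaging stops removing noise.

Both $\lambda_c$ and the optimal $\lambda$ of Theorem 2 are proportional to $p$, up to logarithmic terms. For MovieLens, [15, Figure 6-1] reports tuned values $2.8,\ 2.3,\ 1.7,\ 1.0$ when fractions $0.9,\ 0.7,\ 0.5,\ 0.3$ of the ratings are kept. The ratios are $3.1,\ 3.3,\ 3.4,\ 3.3$. This agreement is only suggestive: those data are far from our asymptotic regime, and the values for the sparser Netflix data do not follow it.

**Small overlaps:** The Gaussian approximation is not accurate enough for the extreme scores when $k=O(\log n)$. Our results do not cover that range.

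**Unequal noise:** If the noise variance depends on the row, the sample variance also favors quiet rows. The law of the selected neighbors in that setting remains to be found.

# Bibliography

[1] G. Ben Arous, L. Bogachev, and S. Molchanov. Limit theorems for sums of random exponentials. *Probability Theory and Related Fields*, 132, 2005.

[2] G. Biroli and M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807.

[3] A. Bovier, I. Kurkova, and M. Löwe. Fluctuations of the free energy in the REM and the p-spin SK models. *Annals of Probability*, 30, 2002.

[4] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

[5] R. Dwivedi et al. Counterfactual inference for sequential experiments. arXiv:2202.06891.

[6] R. Dwivedi et al. Doubly robust nearest neighbors in factor models. arXiv:2211.14297.

[7] B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106, 2011.

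[8] Y. Fyodorov. Pre-freezing of multifractal exponents in random energy models with a logarithmically correlated potential. *Journal of Statistical Mechanics*, 2009.

[9] C. Lee, Y. Li, D. Shah, and D. Song. Blind regression: nonparametric regression for latent variable models via collaborative filtering. In *Advances in Neural Information Processing Systems*, 2016.

[10] Y. Li, D. Shah, D. Song, and C. L. Yu. Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. *IEEE Transactions on Information Theory*, 66, 2020.

[11] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

[12] J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, 25, 1997.

[13] T. Sadhukhan, M. Paul, and R. Dwivedi. Two-sided nearest neighbors: an adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.

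[14] R. Samworth. Optimal weighted nearest neighbour classifiers. *Annals of Statistics*, 40, 2012.

[15] D. Song. *Blind Regression: Nonparametric Regression for Latent Variable Models via Collaborative Filtering*. Master's thesis, MIT, 2016.

[16] A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields*, 74, 1987.

[17] J. Zavatone-Veth and C. Pehlevan. Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769.

# Appendix A. Probability

**A.1 Bernstein's inequality [11].** Let $X_j$ be independent centered vectors in a separable Hilbert space, with $\|X_j\|\le M$ and $\sum_j\mathbb E\|X_j\|^2\le s^2$. Then
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2s^2+2Mt/3}\Big).$$

**A.2 Gaussian coupling ([16], with Strassen's theorem).** Let $S$ be a sum of independent centered vectors in $\mathbb R^2$ with norms at most $M$. For each $t>0$, it can be coupled with a centered Gaussian vector $Y$ of the same covariance so that
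$$\mathbb P(|S-Y|>t)\le Ce^{-t/(CM)},$$
where $C$ is absolute. We use $t=\ell^2$. We also use the standard operator norm bound $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|/\sqrt{\lambda_{\min}(\Sigma_2)}$, valid for $\Sigma_1\succeq0$ and $\Sigma_2\succ0$.

**A.3 The Poisson–Dirichlet law [12].** Let $0<a<1$. Rank the points of a Poisson process with intensity proportional to $w^{-1-a}dw$ on $(0,\infty)$, and divide them by their sum. The resulting sequence $(Q_j)$ has the Poisson–Dirichlet$(a,0)$ law, and $\mathbb E\sum_jQ_j^2=1-a$.
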